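# Multi-Memory Replicator Dynamics Preserve a Volume and Fail to Diverge with Positive Probability in One-Memory Matching Pennies

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-memory game, players condition their actions on the last few rounds. Fujimoto, Ariu, and Abe extended the replicator dynamics to such games and reported that, in zero-sum games, learning diverges from the Nash equilibrium toward heteroclinic cycles. This study proves limits on that picture, for the continuous-time dynamics of two players with equal memory lengths. First, in every game and for all numbers of actions and memories, the dynamics preserve an explicit volume. Hence no fully mixed equilibrium is an attractor or a repeller, and almost every trajectory that tends to the boundary also came from it. Second, divergence is not almost sure even in their main example, one-memory matching pennies. In every small Kullback–Leibler neighborhood of the equilibrium, a fixed positive fraction of the initial strategies stay forever, at a nearly constant distance from the equilibrium. Another fixed positive fraction leave the neighborhood. The proof combines a time-reversal symmetry, an explicit third-order normal form, and a reversible KAM theorem.

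## 1 Introduction

Learning in games without memory has a conservative structure. The two-player replicator dynamics preserve a volume [Eshel and Akin, 1983; Hofbauer, 1996], so fully mixed equilibria cannot attract [Flokas et al., 2020]. In zero-sum games with a fully mixed equilibrium, the Kullback–Leibler (KL) divergence from it is also conserved, and learning is recurrent [Mertikopoulos et al., 2018]. Recurrence extends to zero-sum games of imperfect information [Perolat et al., 2021]. Invariant tori and chaos have been seen side by side in simulations of rock-paper-scissors [Sato et al., 2002].

Memory appears to destroy this structure. Fujimoto et al. [2023] defined multi-memory replicator dynamics (MMRD) and gradient ascent (MMGA) and proved that they agree in continuous time. They found that the second-order terms near the equilibrium admit no canonical Hamiltonian, and suggested that there may be no conserved quantity. Their simulations, chiefly of one-memory matching pennies, move away from the equilibrium toward the boundary. Later work proved convergence in other situations: under unequal memory lengths [Fujimoto et al., 2024; 2025], and near strict equilibria of discounted repeated games [Ashkenazi-Golan et al., 2024]. These works do not decide whether the observed divergence occurs from almost every initial strategy, or whether any conservation law survives.

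This study answers both questions for the continuous-time dynamics with equal memory lengths. Theorem 1 gives a conserved volume in every multi-memory game. Theorem 2 deduces that almost every trajectory either is recurrent or tends to the boundary in both directions of time. Theorem 3, the main result, concerns one-memory matching pennies. It bounds from below the fraction of strategies near the equilibrium that never diverge, uniformly as the neighborhood shrinks. Thus the reported divergence cannot be strengthened to an almost-everywhere theorem.

Several tools are borrowed. The determinant formula for stationary payoffs is that of Press and Dyson [2012], and Theorem 2 follows the classical recurrence argument of Poincaré and Hopf. Reversible KAM theory goes back to Moser [1973]. We use the version of Sevryuk [1995], together with the idea, also treated there, of building tori from elliptic normal modes. A time-reversal symmetry of a different one-memory learning model was found by LaPorte et al. [2023].

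## 2 Preliminary

### 2.1 Multi-Memory Repeated Game

Players X and Y have action sets $\mathcal A$ and $\mathcal B$, each of size $m\ge2$, and payoffs $U(a,b)$ and $V(a,b)$. Both remember the last $n$ rounds, so the set of states is $\mathcal S=(\mathcal A\times\mathcal B)^n$. In state $s$, they choose $a$ and $b$ with probabilities $x^{a|s}$ and $y^{b|s}$. The next state is $abs^-$, where $s^-$ is $s$ without its oldest round. A profile $(\mathbf x,\mathbf y)$ is *interior* if all these probabilities are positive.

### 2.2 Stationary State and Payoffs

The transition matrix $M$ has entries $M_{abs^-,\,s}=x^{a|s}y^{b|s}$ and zeros elsewhere. An interior profile has a unique stationary distribution $p=Mp$. Let $u(s)$ and $v(s)$ be the payoffs in the newest round of $s$, and put $u^{\rm st}=p\cdot u$ and $v^{\rm st}=p\cdot v$. The expected future payoff $h$ of X is determined, up to an additive constant, by

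$$h(s)=u(s)-u^{\rm st}+\sum_{a,b}x^{a|s}y^{b|s}h(abs^-).\tag{1}$$

**Definition 1 (determinant of a profile).** Let $E$ be the identity matrix. For $f\in\mathbb R^{\mathcal S}$, let $Z_f(\mathbf x,\mathbf y)$ be the determinant of $E-M$ with its last row replaced by $f^{\mathsf T}$. We write $Z=Z_{\mathbf 1}$.

## 3 Algorithm

We study the common continuous-time limit of MMRD and MMGA. By Theorems 1–3 of Fujimoto et al. [2023], it has the two equivalent forms

$$\dot x^{a|s}=p_s\,x^{a|s}\Big(\sum_b y^{b|s}h(abs^-)-\sum_{a',b}x^{a'|s}y^{b|s}h(a'bs^-)\Big),\tag{2}$$

$$\dot x^{a|s}=x^{a|s}\frac{\partial}{\partial x^{a|s}}u^{\rm st}(\mathrm{Norm}(\mathbf x),\mathbf y).\tag{3}$$

Here $\mathrm{Norm}$ rescales the entries of each state to sum to one. Player Y follows the same rule with $v$ in place of $u$. A *trajectory* is a maximal solution in the interior; we do not assume that it exists for all time. "Almost every" and "fraction" refer to Lebesgue measure on profiles.

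## 4 Theoretical Analysis

### 4.1 Conserved Volume in General Games

In this subsection, $m$, $n$, $U$, and $V$ are arbitrary.

**Theorem 1 (Conservation of volume).** *The determinant $Z$ does not vanish in the interior, and MMRD preserves the measure*

$$d\mu=\frac{Z(\mathbf x,\mathbf y)^2\;d\mathbf x\,d\mathbf y}{\prod_{s,a}x^{a|s}\prod_{s,b}y^{b|s}}.$$

*Proof Sketch.* We have $u^{\rm st}=Z_u/Z$, and both determinants are affine in the mixed action at any one state. After multiplication by $Z^2$, the divergence in logit coordinates pairs a symmetric matrix with an antisymmetric one, so it vanishes. See Appendix A.1 for the full proof. ∎

Without memory, $Z=1$ and $\mu$ is the classical invariant measure. With memory, ordinary logit volume changes along a trajectory, but exactly in proportion to $Z^{-2}$.

**Theorem 2 (Recurrence or two-sided escape).** *For almost every interior initial profile, one of the following holds.*

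1. *The trajectory exists for all $t\in\mathbb R$ and returns to every neighborhood of its initial profile at arbitrarily large positive and negative times.*
2. *In both directions of time, the trajectory eventually stays outside every compact subset of the interior.*

See Appendix A.2 for the proof.

In particular, the non-stationary profiles that converge to an interior point, in either direction of time, form a null set. So a fully mixed equilibrium is not an attractor, for any numbers of actions and memories. It is not a repeller either.

Equal memory lengths matter here. If one player remembers less, a single strategy variable enters several columns of $M$, and the proof of Theorem 1 no longer applies. This is consistent with the convergence found by Fujimoto et al. [2024; 2025].

### 4.2 Learning Dynamics That Stay Near Nash Equilibrium

Theorem 2 does not say whether its first alternative has positive measure. We now show that it does in the game where divergence was studied most closely.

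**Assumption 1 (One-memory matching pennies).** *We have $n=1$, $\mathcal A=\mathcal B=\{+1,-1\}$, and $U(a,b)=-V(a,b)=ab$.*

Write $x_s=x^{+1|s}$ and $y_s=y^{+1|s}$. The Nash equilibrium is $x_s=y_s=1/2$ for all $s$. We measure the distance from it by the state-averaged KL divergence, summed over the players:

$$D(\mathbf x,\mathbf y)=-\frac18\sum_s\Big(\log\big(4x_s(1-x_s)\big)+\log\big(4y_s(1-y_s)\big)\Big).$$

Let $\mathcal N_d=\{D\le d\}$.

**Theorem 3 (A positive fraction never diverges).** *Under Assumption 1, for every $\gamma\in(0,1)$ there are $c_\gamma,d_\gamma>0$ such that the following hold whenever $0<d<d_\gamma$.*

1. *For at least a fraction $c_\gamma$ of the initial profiles in $\mathcal N_d$, the trajectory exists for all time and satisfies*
$$(1-\gamma)\,d\le D(\mathbf x(t),\mathbf y(t))\le d\qquad\text{for all }t\in\mathbb R.$$
2. *For at least a fraction $c_\gamma$ of the initial profiles in $\mathcal N_d$, the trajectory leaves $\mathcal N_d$ within time $O(1/d)$.*

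*Proof Sketch.* Exchanging the players reverses time. To first order, the four states are oscillators of equal frequency. Averaging over their common rotation gives an explicit cubic system. This system has closed orbits near the memoryless strategies. For suitable amplitudes, perturbations of these orbits rotate without growing, and the three frequencies involved are linearly independent functions of the amplitude. A reversible KAM theorem then gives invariant tori of positive total measure for a return map of the exact dynamics. The second claim holds because $D$ varies along the same closed orbits. See Appendix B for the full proof. ∎

Without memory, all of $\mathcal N_d$ is invariant. Theorem 3 says that with one round of memory, the fraction that stays forever is bounded away from both zero and one as $d\to0$.

## 5 Relation to the Experimental Findings

Theorem 3 does not conflict with the individual simulations of Fujimoto et al. [2023]. Its constants are not explicit, and it says nothing about their particular initial strategies or about a positive step size. Its second part confirms that the KL divergence can grow from arbitrarily near the equilibrium.

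The theorems do restrict how such simulations can be read. Growth of $D$ over a time of order $1/D$ need not continue, since it also occurs along the closed orbits of the averaged system. The lack of a canonical Hamiltonian does not force divergence either, because reversibility can play the same role. Finally, by Theorem 2, a typical trajectory that does run from near the equilibrium to the boundary is the second half of a passage from the boundary to the boundary.

## 6 Conclusion

This study showed that continuous-time MMRD with equal memory lengths preserves a volume in every two-player game. It also showed that in one-memory matching pennies, a positive fraction of the strategies near the equilibrium never diverge.

The second result uses the symmetry of matching pennies and a computation specific to one round of memory. Whether it extends to longer memories or to asymmetric payoffs is not settled here. We also have not proved that a set of positive measure approaches a heteroclinic cycle.

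## References

- G. Ashkenazi-Golan, D. Mergoni Cecchelli, E. Plumb, and C. Possnig. The bounds of algorithmic collusion: Q-learning, gradient learning, and the folk theorem. arXiv:2411.12725, 2024.
- H. W. Broer, G. B. Huitema, and M. B. Sevryuk. *Quasi-Periodic Motions in Families of Dynamical Systems*. Lecture Notes in Mathematics 1645, Springer, 1996.
- I. Eshel and E. Akin. Coevolutionary instability of mixed Nash solutions. *J. Math. Biol.* 18, 1983.
- L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, and G. Piliouras. No-regret learning and mixed Nash equilibria: They do not mix. *NeurIPS*, 2020.
- Y. Fujimoto, K. Ariu, and K. Abe. Learning in multi-memory games triggers complex dynamics diverging from Nash equilibrium. *IJCAI*, 2023.
- Y. Fujimoto, K. Ariu, and K. Abe. Memory asymmetry creates heteroclinic orbits to Nash equilibrium in learning in zero-sum games. *AAAI*, 2024.
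- Y. Fujimoto, K. Ariu, and K. Abe. Global behavior of learning dynamics in zero-sum games with memory asymmetry. *AAMAS*, 2025.
- J. Hofbauer. Evolutionary dynamics for bimatrix games: A Hamiltonian system? *J. Math. Biol.* 34, 1996.
- P. LaPorte, C. Hilbe, and M. A. Nowak. Adaptive dynamics of memory-one strategies in the repeated donation game. *PLoS Comput. Biol.* 19, 2023.
- P. Mertikopoulos, C. Papadimitriou, and G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.
- J. Moser. *Stable and Random Motions in Dynamical Systems*. Princeton University Press, 1973.
- J. Perolat et al. From Poincaré recurrence to convergence in imperfect information games: Finding equilibrium via regularization. *ICML*, 2021.
- W. H. Press and F. J. Dyson. Iterated prisoner's dilemma contains strategies that dominate any evolutionary opponent. *PNAS* 109, 2012.
- Y. Sato, E. Akiyama, and J. D. Farmer. Chaos in learning a simple two-person game. *PNAS* 99, 2002.
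- M. B. Sevryuk. The iteration-approximation decoupling in the reversible KAM theory. *Chaos* 5, 552–565, 1995.

---

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

At an interior profile, $E-M$ has rank $|\mathcal S|-1$, and its rows sum to the zero vector. So its first $|\mathcal S|-1$ rows form a basis of $p^\perp$. The linear functional $f\mapsto Z_f$ is therefore a nonzero multiple of $f\mapsto p\cdot f$. This gives $Z\ne0$, $u^{\rm st}=Z_u/Z$, and $v^{\rm st}=Z_v/Z$.

Fix a state $s$ and write $x_1,\dots,x_m$ for X's probabilities there. Use $x_1,\dots,x_{m-1}$ as coordinates, with partial derivatives $\partial_j$. These variables enter only column $s$ of $M$, and they enter it affinely. Hence $Z$ and $Z_u$ are affine in them.

Let $\ell_j=\log(x_j/x_m)$. Equation (3) gives $\dot\ell_j=\partial_ju^{\rm st}$, so

$$Z^2\dot\ell_j=Z\,\partial_jZ_u-Z_u\,\partial_jZ.$$

The matrix $G_{jk}=\partial x_k/\partial\ell_j=x_j\delta_{jk}-x_jx_k$ is symmetric. The second derivatives $\partial_j\partial_k$ of $Z$ and $Z_u$ vanish, and thus

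$$\sum_j\frac{\partial(Z^2\dot\ell_j)}{\partial\ell_j}=\sum_{j,k}G_{jk}\big(\partial_kZ\,\partial_jZ_u-\partial_kZ_u\,\partial_jZ\big)=0.$$

The same holds for every state and for Y. By Liouville's theorem, $Z^2$ times Lebesgue measure in the logit coordinates is invariant. Since $\det G=x_1\cdots x_m$, this measure is $\mu$. ∎

### A.2 Proof of Theorem 2

The measure $\mu$ has the same null sets as Lebesgue measure and is finite on compact subsets of the interior. Fix an integer $j\ge1$, and let $f$ be the time-$1/j$ map. It is injective and preserves $\mu$ on its domain.

Let $A_j$ be the set of profiles whose forward $f$-orbit is defined forever and visits some compact subset of the interior infinitely often. A trajectory that does not escape in forward time has an interior accumulation point. It spends infinitely many disjoint time intervals of a fixed length near that point. Its initial profile therefore lies in some $A_j$.

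Take a ball $B$ from a countable base of balls with compact closure in the interior. Let $W$ be the set of points of $A_j\cap B$ that never return to $B$ under $f$. The sets $f^k(W)$, $k\ge0$, are disjoint. For every compact $K$ in the interior,

$$\sum_k\mu(W\cap f^{-k}K)=\sum_k\mu(f^kW\cap K)\le\mu(K)<\infty.$$

By the Borel–Cantelli lemma, almost every point of $W$ visits $K$ only finitely often. Exhausting the interior by countably many such $K$ gives $\mu(W)=0$.

The first-return map of $A_j\cap B$ is thus defined almost everywhere. It is injective and preserves a finite measure, so it is a bijection up to null sets. Hence almost every point of $A_j\cap B$ returns to $B$ infinitely often under both $f$ and $f^{-1}$.

Taking all $j$ and $B$, almost every profile that does not escape in forward time satisfies the first alternative. The same argument applies in backward time. ∎

## B Analysis of Learning Dynamics

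Assumption 1 holds throughout this appendix.

### B.1 Complex Form and Time Reversal

Identify the state $(a,b)$ with $\sigma=(a+ib)/(1+i)\in\{1,i,-1,-i\}$. Then $ab=\sigma^2$. Let $\langle\cdot\rangle$ denote the uniform average over the four states. At each state, put

$$\xi=2x-1=\tanh\alpha,\qquad \eta=2y-1=\tanh\beta,\qquad \zeta=\frac{\alpha+i\beta}{1+i},\qquad \chi=\frac{\xi+i\eta}{1+i}.$$

The next state $\sigma'$ satisfies $\mathbb E\sigma'=\chi$ and $\mathbb E\sigma'^2=\xi\eta=\operatorname{Re}\chi^2$.

Up to a constant, $h(\sigma)=\kappa\sigma^2+2\operatorname{Re}(\Lambda\sigma)$ for some $\kappa\in\mathbb R$ and $\Lambda\in\mathbb C$. Its expectation at the next state is

$$\varphi=\kappa\operatorname{Re}\chi^2+2\operatorname{Re}(\Lambda\chi).$$

Put $w=4p$. Taking Fourier coefficients in (1) and in $p=Mp$ gives

$$\kappa=1+\langle\sigma^2\varphi\rangle,\qquad \Lambda=\langle\bar\sigma\varphi\rangle,\qquad w=1+2\operatorname{Re}\big(\bar\sigma\langle w\chi\rangle\big)+\sigma^2\langle w\operatorname{Re}\chi^2\rangle.\tag{A1}$$

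Equation (2) says that $\dot\alpha=p\,\partial_\xi\varphi$ and $\dot\beta=-p\,\partial_\eta\varphi$, with $\kappa$ and $\Lambda$ held fixed. Using $t/4$ as time, this becomes

$$i\dot\zeta=w\,(\kappa\chi+\Lambda).\tag{A2}$$

The right-hand side is real analytic near $\zeta=0$.

Write $\zeta=\sum_{k=0}^3c_k\sigma^k$ and $\zeta^2=\sum_{k=0}^3S_k\sigma^k$, so that

$$\begin{aligned}S_0&=c_0^2+c_2^2+2c_1c_3,& S_1&=2c_0c_1+2c_2c_3,\\ S_2&=2c_0c_2+c_1^2+c_3^2,& S_3&=2c_0c_3+2c_1c_2.\end{aligned}$$

The memoryless strategies are those with $c_1=c_2=c_3=0$. Also,

$$D=\langle\log\cosh\alpha+\log\cosh\beta\rangle=\sum_k|c_k|^2+O(|c|^4).$$

Exchanging the players sends $\zeta(\sigma)$ to $\overline{\zeta(\bar\sigma)}$. In Fourier coordinates this is the map $R:c\mapsto\bar c$. The exchange leaves $u^{\rm st}$ unchanged and swaps the ascending and descending players. Hence $Rc(-t)$ is a solution whenever $c(t)$ is.

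### B.2 Third-Order Normal Form

**Lemma 1 (Normal form).** *A polynomial change of variables, tangent to the identity and commuting with $R$, transforms (A2) into*

$$\dot c_k=-ic_k+\tfrac i2N_k(c)+O(|c|^4),\tag{A3}$$

*where*

$$\begin{aligned}
N_0&=3\bar c_0S_0+\bar c_1S_1+\bar c_2S_2+\tfrac13\bar c_3S_3,\\
N_1&=-\bar c_0S_1+\bar c_1S_2+\bar c_2S_3+\bar c_3S_0,\\
N_2&=\bar c_0S_2+\bar c_1S_3+\bar c_2S_0+\bar c_3S_1,\\
N_3&=\bar c_0S_3+\bar c_1S_0+\bar c_2S_1+\bar c_3S_2.
\end{aligned}$$

*Proof.* A superscript denotes the degree of a term. Expanding $\tanh$ gives

$$\chi=\zeta-\tfrac12|\zeta|^2\zeta+\tfrac16\bar\zeta^3+O(|\zeta|^5).$$

From (A1), we have $w^{(0)}=\kappa^{(0)}=1$ and $\kappa^{(1)}=\Lambda^{(0)}=\Lambda^{(1)}=0$, and

$$\begin{aligned}
w^{(1)}&=\bar\sigma c_0+\sigma\bar c_0,\\
w^{(2)}&=2\operatorname{Re}\big(\bar\sigma(c_0c_1+\bar c_0c_3)\big)+\sigma^2\operatorname{Re}S_0,\\
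\kappa^{(2)}&=\operatorname{Re}S_2,\\
\Lambda^{(2)}&=\tfrac12(S_1+\bar S_3),\\
\Lambda^{(3)}&=\Lambda^{(2)}c_1+\overline{\Lambda^{(2)}}\,\bar c_3.
\end{aligned}$$

Thus $i\dot\zeta=\zeta+F+C+O(|c|^4)$, where

$$F=w^{(1)}\zeta+\Lambda^{(2)},\qquad C=\chi^{(3)}+(w^{(2)}+\kappa^{(2)})\zeta+w^{(1)}\Lambda^{(2)}+\Lambda^{(3)}.$$

Say that a term has *weight* $j$ if it is multiplied by $e^{ij\phi}$ under $\zeta\mapsto e^{i\phi}\zeta$. A term $G$ of weight $j\ne1$ is removed by the substitution $\zeta\mapsto\zeta+G/(j-1)$, which otherwise changes only terms of higher degree. The parts of $F$, indexed by weight, are

$$F_2=\bar\sigma c_0\zeta+\tfrac12S_1,\qquad F_0=\sigma\bar c_0\zeta,\qquad F_{-2}=\tfrac12\bar S_3.$$

So substituting $\zeta\mapsto\zeta+H$, with $H=F_2-F_0-\frac13F_{-2}$, removes $F$. The new cubic part is $C+dF[H]$, where

$$\begin{aligned}
dF_2[H]&=\bar\sigma\langle H\rangle\zeta+\bar\sigma c_0H+\langle\bar\sigma\zeta H\rangle,\\
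dF_0[H]&=\sigma\bar c_0H+\sigma\overline{\langle H\rangle}\,\zeta,\\
dF_{-2}[H]&=\overline{\langle\sigma\zeta H\rangle}.
\end{aligned}$$

The contributions of weight one are as follows.

| Term | Part of weight one |
|---|---|
| $C$ | $-\frac12\zeta^2\bar\zeta+(\bar\sigma\bar c_0c_3+\sigma c_0\bar c_3)\zeta+\frac12\sigma\bar c_0S_1+\frac12\bar c_3S_3$ |
| $dF_2[H]$ | $-\bar\sigma\bar c_0c_3\zeta-c_0\bar c_0\zeta-\bar c_0S_0$ |
| $dF_0[H]$ | $c_0\bar c_0\zeta+\frac12\sigma\bar c_0S_1-\sigma c_0\bar c_3\zeta$ |
| $dF_{-2}[H]$ | $-\frac16\bar c_3S_3$ |

Their sum is

$$-\tfrac12\Big(\zeta^2\bar\zeta+2\bar c_0S_0-2\sigma\bar c_0S_1-\tfrac23\bar c_3S_3\Big).$$

The $k$-th Fourier coefficient of $\zeta^2\bar\zeta$ is $\sum_j\bar c_jS_{k+j}$, with indices modulo 4. So the sum equals $-\frac12\sum_kN_k\sigma^k$.

A second substitution removes the cubic terms of all other weights. Both substitutions are polynomials in $c$ and $\bar c$ with real coefficients, so they commute with $R$. ∎

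From now on, $c$ denotes the new variables. In them, $D=\sum_k|c_k|^2+O(|c|^3)$.

### B.3 Closed Orbits of the Slow Dynamics

For a small $\varepsilon>0$, put

$$c_0=\varepsilon re^{-i\vartheta},\qquad c_k=c_0z_k\quad(k=1,2,3),\qquad \mathbf z=(z_1,z_2,z_3).$$

Then $\dot\vartheta=1+O(\varepsilon^2)$, so we may use $\tau=\varepsilon^2\vartheta/2$ as time. Equation (A3) becomes

$$\begin{aligned}
\frac{dr}{d\tau}&=-r^3\operatorname{Im}N_0(1,\mathbf z)+O(\varepsilon),\\
\frac{dz_k}{d\tau}&=ir^2\big(N_k(1,\mathbf z)-z_kN_0(1,\mathbf z)\big)+O(\varepsilon).
\end{aligned}\tag{A4}$$

The remainders are $2\pi$-periodic in $\vartheta$ and analytic in the seven real coordinates of $(r,\mathbf z)$. The bounds are uniform in real $\vartheta$, on a complex neighborhood of any compact set with $r>0$. The exact system (A4) is invariant under $(\vartheta,r,\mathbf z)\mapsto(-\vartheta,r,\bar{\mathbf z})$.

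We call (A4) without its remainders the *slow system*. It commutes with $(z_1,z_3)\mapsto-(z_1,z_3)$, so the subspace $z_1=z_3=0$ is invariant. On this subspace, write $z_2=z=P+iQ$. Then

$$N_0=3+3z^2+2|z|^2,\qquad N_2=2z+\bar z(1+z^2).$$

Let a prime denote differentiation in the time $\tilde\tau$ defined by $d\tilde\tau=r^2d\tau$. We obtain

$$P'=2Q(1+5P^2-Q^2),\qquad Q'=-4P(P^2-2Q^2),\qquad r'=-6rPQ.\tag{A5}$$

Direct differentiation shows that

$$r^2(1+3|z|^2)\ \text{ is constant.}\tag{A6}$$

Let $\Gamma_\rho$ be the orbit of $(P,Q)$ through $(\rho,0)$, for small $\rho>0$. Put $P=\rho\hat P$ and $Q=\rho^2\hat Q$, and use $\rho\tilde\tau$ as time. The vector field becomes

$$\big(2\hat Q(1+5\rho^2\hat P^2-\rho^4\hat Q^2),\ -4\hat P(\hat P^2-2\rho^2\hat Q^2)\big),$$

which is analytic in $\rho^2$. At $\rho=0$, the orbit is the oval $\hat P^4+\hat Q^2=1$. It crosses the line $\hat Q=0$ twice, transversally. These crossings persist for small $\rho$. Reflection in that line reverses time, so $\Gamma_\rho$ is closed. By (A6), $r$ is periodic too.

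Let $T=2\pi/\nu_0$ be the period of $\Gamma_\rho$ in the time $\tilde\tau$. By the implicit function theorem, $\nu_0$ is analytic at $\rho=0$, with

$$\nu_0(\rho)=\nu_*\rho+O(\rho^3),\qquad \nu_*>0.$$

In terms of the angle $\psi=\nu_0\tilde\tau$, the orbit is analytic in $(\psi,\rho)$ and has the form

$$z=\rho\hat P_0(\psi)+i\rho^2\hat Q_0(\psi)+O(\rho^3).\tag{A7}$$

The function $\hat Q_0$ is odd, so its mean is zero. Let $b_*>0$ be the mean of $\hat P_0^2$.

### B.4 Perturbations of the Closed Orbits

Linearizing the slow system in $(z_1,z_3)$ gives

$$\begin{aligned}
z_1'&=i\big[-(5+3z^2)z_1+2(\bar z-z)z_3+2z\bar z_1+(1+z^2)\bar z_3\big],\\
z_3'&=i\big[2(z+\bar z)z_1-(1+3z^2)z_3+(1+z^2)\bar z_1+2z\bar z_3\big].
\end{aligned}\tag{A8}$$

We regard $(z_1,z_3)$ as a vector $\mathbf v\in\mathbb R^4$ and write (A8) as $\mathbf v'=L(z)\mathbf v$. Let $\Pi_\rho$ be its monodromy matrix along $\Gamma_\rho$, starting from $z=\rho$. Time reversal gives $R\Pi_\rho R=\Pi_\rho^{-1}$.

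**Lemma 2 (Elliptic orbits with independent frequencies).** *There are open intervals $I\subset(0,\infty)$, arbitrarily close to $0$, and real analytic functions $\nu_\pm:I\to\mathbb R$ with the following properties.*

1. *For $\rho\in I$, the matrix $\Pi_\rho$ has the four distinct eigenvalues $e^{\pm iT\nu_+}$ and $e^{\pm iT\nu_-}$.*
2. *The functions $\nu_0,\nu_+,\nu_-$ are linearly independent on $I$.*

*Proof.* **Step 1: constant coefficients.** Suppose that $z=P$ is real and constant. Write $(z_1,z_3)=\mathbf v_1+i\mathbf v_2$ with $\mathbf v_1,\mathbf v_2\in\mathbb R^2$. Then $\mathbf v_1'=-B_-\mathbf v_2$ and $\mathbf v_2'=B_+\mathbf v_1$, where

$$B_\pm=\begin{pmatrix}-5\pm2P-3P^2&\pm(1+P^2)\\4P\pm(1+P^2)&-1\pm2P-3P^2\end{pmatrix}.$$

We compute

$$\operatorname{tr}(B_-B_+)=24+24P^2+16P^4,\qquad \det B_\pm=4\mp16P+20P^2\mp16P^3+8P^4.$$

For small $P$, the eigenvalues of $L(P)$ are therefore $\pm if_+$ and $\pm if_-$, with $f_+>f_->0$ and

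$$f_+^2+f_-^2=24+24P^2+O(P^4),\qquad f_+f_-=4-12P^2+O(P^4).$$

Hence

$$f_\pm=2\sqrt2\pm(2+3P^2)+O(P^4).\tag{A9}$$

In particular, $L(0)$ has simple eigenvalues. So the eigenvalues of $L(P+iQ)$ are analytic in $(P,Q)$ near zero. Along (A7), each differs from its value at $Q=0$ by a constant multiple of $\rho^2\hat Q_0$, plus $O(\rho^3)$.

**Step 2: slowly varying coefficients.** Work in a complex basis in which $L(0)$ is diagonal. Along $\Gamma_\rho$, the system is $\nu_0\,\partial_\psi\mathbf v=L\mathbf v$. We construct

$$W=E+\sum_{k=1}^7\rho^kW_k(\psi),\qquad \Delta=L(0)+\sum_{k=1}^7\rho^k\Delta_k(\psi),$$

with periodic coefficients, each $W_k$ having zero diagonal and each $\Delta_k$ diagonal, such that

$$LW-\nu_0\,\partial_\psi W=W\Delta+O(\rho^8).\tag{A10}$$

Since $\nu_0=O(\rho)$, the equation at order $\rho^k$ prescribes $[L(0),W_k]-\Delta_k$ in terms of lower orders. Its diagonal part determines $\Delta_k$. Its off-diagonal part determines $W_k$, because the eigenvalues of $L(0)$ are distinct.

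The term $\nu_0\partial_\psi W$ first appears at order $\rho^2$, and its diagonal is zero. It therefore does not affect $\Delta_1$ or $\Delta_2$. So $\Delta$ agrees through order $\rho^2$ with the eigenvalues of $L(z(\psi))$.

Let $\Delta_{\rm av}$ be the mean of $\Delta$ over $\psi$. Its entries are polynomials in $\rho$. By Step 1 and the zero mean of $\hat Q_0$, two of them are

$$i\big(2\sqrt2\pm(2+3b_*\rho^2)\big)+O(\rho^3),\tag{A11}$$

and the other two are their negatives, up to $O(\rho^3)$.

After the substitution $\mathbf v\mapsto W\mathbf v$, the system is $\mathbf v'=(\Delta+O(\rho^8))\mathbf v$. Since $\operatorname{Re}\Delta=O(\rho^2)$ and $T=O(1/\rho)$, the diagonal system has bounded propagators over one period. By variation of constants, $\Pi_\rho$ is conjugate to

$$\exp(T\Delta_{\rm av})+O(\rho^7).\tag{A12}$$

**Step 3: choice of the intervals.** The two entries (A11), multiplied by $T$, equal

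$$\frac{2\pi i\,(2\sqrt2\pm2)}{\nu_*\rho}+O(\rho).$$

The ratio $(2\sqrt2+2)/(2\sqrt2-2)=3+2\sqrt2$ is irrational. By Kronecker's theorem, there is a sequence $\rho_j\to0$ along which their exponentials tend to $e^{i\pi/3}$ and $e^{2i\pi/3}$.

Let $I=(\rho_j-2l_j,\rho_j+2l_j)$, where $l_j$ is a sufficiently small fixed multiple of $\rho_j^2$. For large $j$ and all $\rho\in I$, the matrix $\Pi_\rho$ has one eigenvalue within $1/10$ of each of $e^{\pm i\pi/3}$ and $e^{\pm2i\pi/3}$.

This matrix is real and conjugate to its inverse, so its spectrum is invariant under $\lambda\mapsto1/\bar\lambda$. Given their locations, all four eigenvalues are fixed by this map. They therefore lie on the unit circle. They are simple, and hence analytic in $\rho$.

Write the two in the upper half-plane as $e^{iT\nu_\pm}$, choosing $\nu_\pm$ closest to the imaginary parts $\tilde\nu_\pm$ of the polynomials (A11). This proves the first claim. By (A12), we also have $\nu_\pm=\tilde\nu_\pm+O(\rho^7)$.

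**Step 4: independence.** The curve $\tilde\nu=(\nu_0,\tilde\nu_+,\tilde\nu_-)$ is analytic at $\rho=0$. Its value and first two derivatives there are

$$(0,\ 2\sqrt2+2,\ 2\sqrt2-2),\qquad(\nu_*,0,0),\qquad(0,\ 6b_*,\ -6b_*).$$

These vectors are linearly independent. By Taylor's formula, the determinant of the three vectors $\tilde\nu(\rho_j-l_j)$, $\tilde\nu(\rho_j)$, and $\tilde\nu(\rho_j+l_j)$ has exact order $l_j^3$, that is, $\rho_j^6$. Replacing $\tilde\nu_\pm$ by $\nu_\pm$ changes it by $O(\rho_j^7)$. So it remains nonzero for large $j$. ∎

### B.5 Proof of Theorem 3

We use the following case of the reversible KAM theorem for maps under Rüssmann's nondegeneracy condition [Sevryuk, 1995]; see also Broer et al. [1996].

**Reversible KAM theorem.** *Let $K\subset\mathbb R^q$ be a closed ball. Let $\omega$ be a real analytic map from a neighborhood of $K$ to $\mathbb R^k$ such that $\omega(K)$ lies in no affine hyperplane. For every complex neighborhood $\mathcal O$ of $\mathbb T^k\times K$, there is $\delta_*>0$ with the following property. Suppose that the real analytic map*

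$$\Phi(\theta,J)=\big(\theta+\omega(J)+f(\theta,J),\ J+g(\theta,J)\big)$$

*satisfies $R\Phi R=\Phi^{-1}$ for $R(\theta,J)=(-\theta,J)$, and that $f$ and $g$ are holomorphic and bounded by $\delta_*$ on $\mathcal O$. Then $\Phi$ has invariant tori in $\mathbb T^k\times K$ whose union has at least half the measure of $\mathbb T^k\times K$.*

**Angle coordinates.** Fix an interval $I$ from Lemma 2. Consider the periodic solution of the slow system that starts at $r=r_0$ and $\mathbf z=(0,\rho,0)$, with $\rho\in I$. Let $T_\tau$ be its period in the time $\tau$. By (A6), we have $T/T_\tau=r_0^2\,\lambda(\rho)$ for a positive analytic function $\lambda$. Define

$$\omega=(\omega_0,\omega_+,\omega_-)=r_0^2\,\lambda(\rho)\,(\nu_0,\nu_+,\nu_-).$$

Let $\theta_0=\omega_0\tau$ along this solution. Then $(\theta_0,r_0,\rho)$ are analytic coordinates on an open part of the subspace $z_1=z_3=0$. In them, $R$ acts by $\theta_0\mapsto-\theta_0$.

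Choose eigenvectors $\mathbf e_\pm\in\mathbb C^4$ of $\Pi_\rho$ for the eigenvalues $e^{iT\nu_\pm}$. Since $R\Pi_\rho R=\Pi_\rho^{-1}$, the map $\mathbf e\mapsto\overline{R\mathbf e}$ is an antilinear involution of each of these eigenlines. We can thus normalize so that $R\mathbf e_\pm=\bar{\mathbf e}_\pm$, analytically in $\rho$ on a subinterval of $I$.

The solution of the complexified system (A8) starting at $\mathbf e_\pm$ has the form $e^{i\omega_\pm\tau}\mathbf E_\pm(\theta_0,\rho)$, where $\mathbf E_\pm$ is $2\pi$-periodic in $\theta_0$. Time reversal gives $R\mathbf E_\pm(-\theta_0,\rho)=\overline{\mathbf E_\pm(\theta_0,\rho)}$.

For a small $\delta>0$, write

$$\mathbf v=\delta\sum_\pm A_\pm\operatorname{Re}\big(e^{i\theta_\pm}\mathbf E_\pm(\theta_0,\rho)\big).$$

Put $\theta=(\theta_0,\theta_+,\theta_-)$ and $J=(r_0,\rho,A_+,A_-)$. Let $K$ be a small closed ball centered at $(1,\rho_*,1,1)$, with $\rho_*$ in the chosen subinterval. Near $\mathbb T^3\times K$, the variables $(\theta,J)$ are analytic coordinates for $(r,\mathbf z)$, and $R(\theta,J)=(-\theta,J)$.

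In the slow system, the equations for $(r,z_2)$ are even in $\mathbf v$, and those for $\mathbf v$ are odd. So the exact system (A4) takes the form

$$\frac{d\theta}{d\tau}=\omega(J)+O(\delta^2+\varepsilon/\delta),\qquad \frac{dJ}{d\tau}=O(\delta^2+\varepsilon/\delta).\tag{A13}$$

This holds on a complex neighborhood of $\mathbb T^3\times K$ that does not depend on $\delta$ or $\varepsilon$.

**Nondegeneracy.** Suppose that a linear combination of the components of $\omega$ is constant on $K$. Varying $r_0$ shows that the constant is zero. The same combination of $\nu_0,\nu_+,\nu_-$ then vanishes on a subinterval of $I$, and hence on all of $I$ by analyticity. By Lemma 2, the combination is trivial. So $\omega(K)$ lies in no affine hyperplane.

**The return map.** Let $n_\varepsilon=\lfloor1/(\pi\varepsilon^2)\rfloor$. Let $\Phi$ be the solution map of the exact system (A4) from $\vartheta=0$ to $\vartheta=2\pi n_\varepsilon$. Periodicity in $\vartheta$ and time reversal give $R\Phi R=\Phi^{-1}$.

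The elapsed time $\tau$ is $1+O(\varepsilon^2)$. By (A13) and Gronwall's inequality,

$$\Phi(\theta,J)=(\theta+\omega(J),J)+O(\delta^2+\varepsilon/\delta)$$

on a fixed smaller complex neighborhood. First fix $\delta$ small. Then the reversible KAM theorem applies for every sufficiently small $\varepsilon$. It gives a set $\Omega_\varepsilon\subset\mathbb T^3\times K$ with $\Phi(\Omega_\varepsilon)=\Omega_\varepsilon$. The measure of $\Omega_\varepsilon$ in the coordinates $(r,\mathbf z)$ is bounded below independently of $\varepsilon$.

**Proof of the first claim.** A solution that starts in $\Omega_\varepsilon$ at $\vartheta=0$ is in $\Omega_\varepsilon$ at every integer multiple of $2\pi n_\varepsilon$. Between these times, (A13) keeps $J$ close to $K$. Since $\dot\vartheta=1+O(\varepsilon^2)$, the solution exists for all $t\in\mathbb R$.

Given $\gamma$, choose $I$ close enough to zero, and then $K$ and $\delta$ small enough. For small $\varepsilon$, these solutions satisfy at all times

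$$\Big|\,r^2\big(1+|\mathbf z|^2\big)-1\Big|\le\gamma/4.$$

We have $D=\varepsilon^2r^2(1+|\mathbf z|^2)+O(\varepsilon^3)$. Set $\varepsilon^2=(1-\gamma/2)d$. For small $d$, it follows that $(1-\gamma)d\le D\le d$ at all times.

It remains to estimate the volume. Follow these solutions for $0\le\vartheta\le\pi$. Over this range, the solution map of (A4) is $C^1$-close to the identity. So the solutions fill a set whose measure in $(\vartheta,r,\mathbf z)$ is bounded below. The map $(\vartheta,r,\mathbf z)\mapsto c$ has Jacobian $\varepsilon^8r^7$ in absolute value, and $c\mapsto(\mathbf x,\mathbf y)$ is a diffeomorphism near zero. The set therefore has volume at least a constant times $\varepsilon^8$, which is of order $d^4$. Since $\mathcal N_d$ has volume $O(d^4)$, the first claim follows.

**Proof of the second claim.** Fix a small $\rho>0$, and follow the slow system from $r=1$ and $\mathbf z=(0,\rho,0)$. By (A6),

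$$r^2(1+|z|^2)=(1+3\rho^2)\,\frac{1+|z|^2}{1+3|z|^2}.$$

This equals $1+\rho^2$ initially. When the orbit reaches $P=0$, we have $|z|=O(\rho^2)$, and the value is $1+3\rho^2+O(\rho^4)$.

Set $\varepsilon^2=d/(1+2\rho^2)$. Consider the solutions of (A4) that start in a fixed small neighborhood of this initial point, with any initial $\vartheta$. For small $d$, continuous dependence shows that they begin with $D<d$ and reach $D>d$ after a bounded time $\tau$. This corresponds to $t=O(1/d)$. Their initial profiles have volume at least a constant times $d^4$, which proves the second claim. ∎
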